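\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\om}{\overline{m}}

\title{Iterated Cauchy-Stieltjes kernel families by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bryc, Fakhfakh and Hassairi on
iterated Cauchy-Stieltjes kernel families, for every non-degenerate generating
measure with support bounded from above. The two steps of the iteration
commute, and this yields a linear equation for the new mean. When the
pseudo-variance function continues analytically to a half-line, we also
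reprove their first extension of the domain of means, and we determine the
additional condition that their second extension requires.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the main theorem of Bryc, Fakhfakh and Hassairi
\cite[Theorem 2.3]{BFH} on Cauchy-Stieltjes Kernel (CSK) families. The theorem
describes the means and the pseudo-variance function of the family generated
by a member of another CSK family. We prove it in full as Theorem \ref{T1}.
Sections \ref{S3} and \ref{S4} treat the two extension theorems of the same
paper. The second of these is false as stated there, so we prove it under an
additional condition and show that this condition is necessary. All references
to \cite{BFH} are to the arXiv version of October 2012.

The proof in \cite{BFH} finds the normalizing function of the new family by
partial fractions and converts it into a mean function, with a separate
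calculation at each stage for equal parameters. It then changes variables to
the mean, and obtains the left end of the domain from the asymptotics of the
pseudo-variance function \cite[Corollary 3.6]{BH}. That route can be shortened
with later formulas of Fakhfakh, \cite[Lemma 2.3]{F18} and
\cite[Proposition 2.2]{F20}, but it still passes through the Cauchy transform
of the new generating measure. We know of no other proof. The argument below
never computes this transform, or any normalizing constant of the new family.
It subtracts two integrals, each of which vanishes by the definition of a mean.

We work in the setting of Bryc and Hassairi \cite{BH}, with their parameter
$\theta$ replaced by $z=1/\theta$. Let $\nu$ be a probability measure, not a
point mass, such that $A=\sup\operatorname{supp}(\nu)<\infty$, and put
$B=\max\{0,A\}$. For $z>A$ define
\[
G(z)=\int\frac{\nu(dx)}{z-x},\qquad K(z)=z-\frac1{G(z)},\qquad
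T_z\nu(dx)=\frac{\nu(dx)}{G(z)(z-x)}.
\]
The CSK family generated by $\nu$ is $\calK_+(\nu)=\{T_z\nu:z>B\}$. Its
parametrization by the mean rests on the following facts from
\cite[Section 2]{BH}; see \cite[Proposition 2.2]{F20} for the formulation in
terms of $K$. We include the proof to keep the note self-contained.

\begin{proposition}[\cite{BH}]\label{P}
\begin{itemize}
\item[(i)] For $z>A$, the measure $\mu=T_z\nu$ has finite mean $m=K(z)\le A$, and
\begin{equation}\label{basic}
(z-x)\,\mu(dx)=(z-m)\,\nu(dx).
\end{equation}
\item[(ii)] The function $K$ is analytic on $(A,\infty)$, with $K'<0$.
\item[(iii)] If $\nu$ has a finite mean, then $K(z)$ tends to it as $z\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), integrate the identity $(z-x)\mu(dx)=\nu(dx)/G(z)$ between positive
measures. For (ii), the Cauchy transform $G$ is analytic and positive on
$(A,\infty)$, and by the strict Cauchy-Schwarz inequality
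\[
G(z)^2K'(z)=G(z)^2-\int\frac{\nu(dx)}{(z-x)^2}<0.
\]
For (iii), write $K(z)=\int xw_z\,d\nu\big/\int w_z\,d\nu$ with
$w_z(x)=z/(z-x)$. On the support of $\nu$ we have $0<w_z\le2$ for $z>2B$, and
$w_z\to1$, so dominated convergence applies.
\end{proof}

Thus $K$ maps $(B,\infty)$ onto the \emph{domain of means} $(m_0,m_+)$, where
$m_0=K(\infty)\ge-\infty$ and $m_+=K(B+)\le A$. Let
$h:(m_0,m_+)\to(B,\infty)$ be the inverse map, so that $Q_m=T_{h(m)}\nu$ is the
member of the family with mean $m$. The \emph{pseudo-variance function} is
defined by
\begin{equation}\label{defV}
\V(m)=m\,u(m),\qquad\text{where}\quad u(m)=h(m)-m=\frac1{G(h(m))}.
\end{equation}
As in \cite{BFH}, the expression $\V(m)/m$ stands for $u(m)$ also at $m=0$.
Note that $u>0$ and $u'=h'-1<0$.

\begin{remark}\label{R}
Suppose that $\nu$ has a finite mean $m_0$, and let $\mu$ be any probability
measure with mean $m$ that satisfies \eqref{basic}. Integrating $m-x$ against
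both sides gives
\begin{equation}\label{var}
\int(x-m)^2\mu(dx)=\int(z-x)(m-x)\,\mu(dx)=(z-m)(m-m_0).
\end{equation}
This is the calculation of the variance function in \cite{B} and
\cite[Proposition 3.2]{BH}.
\end{remark}

\section{Iterated CSK families}

Division of a measure by $z-x$, possibly with an atom added at $z$, is known in
the theory of orthogonal polynomials as a Geronimus transformation; see
\cite{Z}. It is undone by multiplication by $z-x$, as in \eqref{basic}, and
two divisions can be made in either order. These facts are classical. What we
add is that undoing each of the two divisions in turn determines the mean.

\subsection{Example: the semicircle family}
The standard semicircle law has $\V(m)=1$ on $(0,1)$, so $h(m)=m+1/m$. Take
$m\ne m_1$ in $(0,1)$. Let $\mu$ be the probability measure proportional to
$\nu(dx)/\big((h(m)-x)(h(m_1)-x)\big)$, and let $\om$ be its mean. Multiplying
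$\mu$ by $h(m)-x$ leaves a multiple of $Q_{m_1}$, so
\[
\int(m+1/m-x)(x-m_1)\,\mu(dx)=0.
\]
Exchange $m$ and $m_1$, and subtract. The result is
$(\om-m_1)/m=(\om-m)/m_1$, that is, $\om=m+m_1$. The same subtraction works for
every $\nu$.

\subsection{The general case}
Fix $m_1\in(m_0,m_+)$. The measure $Q_{m_1}$ has the same support as $\nu$, so
Proposition \ref{P} applies to it with the same $A$ and $B$. Write $K_1$ and
$\V_1$ for its functions $K$ and $\V$. For $m\in(m_0,m_+)$ let
\[
\om=K_1(h(m))
\]
be the mean of $T_{h(m)}Q_{m_1}$; this is $k_1(\psi(m))$ in the notation of
\cite{BFH}. By Proposition \ref{P}(ii), $m\mapsto\om$ is a continuous
increasing bijection onto the domain of means of $\calK_+(Q_{m_1})$.

\begin{theorem}[{\cite[Theorem 2.3]{BFH}}]\label{T1}
For every non-degenerate probability measure $\nu$ with support bounded from
above, and all $m,m_1\in(m_0,m_+)$, the following hold.
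\begin{itemize}
\item[(i)] The new mean is
\begin{equation}\label{mean}
\om=\begin{cases}
\dfrac{m^2\V(m_1)-m_1^2\V(m)}{m\V(m_1)-m_1\V(m)}&\text{if }m\ne m_1,\\[3ex]
\dfrac{2m_1\V(m_1)-m_1^2\V'(m_1)}{\V(m_1)-m_1\V'(m_1)}&\text{if }m=m_1.
\end{cases}
\end{equation}
When $mm_1=0$, the common factor $mm_1$ is cancelled first, as in
\eqref{solved} below.
\item[(ii)] The domain of means of $\calK_+(Q_{m_1})$ is
\[
\left(m_1,\ \frac{m_+G(B+)-m_1^2/\V(m_1)}{G(B+)-m_1/\V(m_1)}\right),
\]
where the right endpoint is $m_+$ if $G(B+)=\infty$.
\item[(iii)] The pseudo-variance functions are related by
\[
\frac{\V_1(\om)}{\om}+\om=\frac{\V(m)}{m}+m.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $z=h(m)$ and $z_1=h(m_1)$. The probability measures $T_zQ_{m_1}$ and
$T_{z_1}Q_m$ are both proportional to $\nu(dx)/\big((z-x)(z_1-x)\big)$, so they
are the same measure $\mu$. Since $(z-x)\mu$ is a multiple of $Q_{m_1}$ and
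$(z_1-x)\mu$ is a multiple of $Q_m$, we have
\begin{equation}\label{two}
\int(z-x)(x-m_1)\,\mu(dx)=0=\int(z_1-x)(x-m)\,\mu(dx),
\end{equation}
and both integrals converge absolutely. As $z=m+u(m)$ and $z_1=m_1+u(m_1)$, the
difference of the integrands is $u(m)(x-m_1)-u(m_1)(x-m)$. Hence
\begin{equation}\label{key}
u(m)\,(\om-m_1)=u(m_1)\,(\om-m).
\end{equation}

(i) Since $u'<0$, we can solve \eqref{key} for $m\ne m_1$, and then let
$m\to m_1$:
\begin{equation}\label{solved}
\om=\frac{m\,u(m_1)-m_1u(m)}{u(m_1)-u(m)}\quad(m\ne m_1),\qquad
\om=m_1-\frac{u(m_1)}{u'(m_1)}\quad(m=m_1).
\end{equation}
With $u(m)=\V(m)/m$, this is \eqref{mean}.

(ii) By Proposition \ref{P}(iii), the left endpoint is the mean $m_1$ of
$Q_{m_1}$. Since $u(m)=1/G(z)$, the first formula in \eqref{solved} reads
\[
\om=\frac{m\,G(z)-m_1/u(m_1)}{G(z)-1/u(m_1)}.
\]
The right endpoint is its limit as $z\downarrow B$. Here $m\to m_+$, and the
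denominator stays away from zero because $G(B+)>G(z_1)=1/u(m_1)$.

(iii) We have $K_1(z)=\om$ and $K(z)=m$, so both sides equal $z$ by definition
\eqref{defV}.
\end{proof}

\subsection{Applications}
The two descriptions of $\mu$ also give the variance function $v_1$ of
$\calK_+(Q_{m_1})$. Applying \eqref{var} to each of them, we get
\begin{equation}\label{v1}
v_1(\om)=(z-\om)(\om-m_1)=(z_1-\om)(\om-m).
\end{equation}
The last form explains the linear factor $z_1-\om$ that occurs throughout the
examples of \cite[Section 2.3]{BFH}. We recover the two general formulas given
there.

\begin{example}
Suppose that $m_0=0$ and $\V(m)=1+am+bm^2$. Then \eqref{solved} gives
$m=(\om-m_1)/(1+am_1+bm_1\om)$, and \eqref{v1} becomes
\[
v_1(\om)=\frac{(1+a\om+b\om^2)\big(1+am_1+(b+1)m_1^2-m_1\om\big)}
{1+am_1+bm_1\om}.
\]
\end{example}

\begin{example}
Suppose that $\V(m)=m(am^2+bm+c)$ with $a>0$. Then \eqref{solved} gives
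$a(\om-m)(\om-m_1)=a\om^2+b\om+c$, and \eqref{v1} becomes
\[
v_1(\om)=\frac{(a\om^2+b\om+c)\big(am_1^2+(b+1)m_1+c-\om\big)}{a(\om-m_1)}.
\]
\end{example}

\section{Extending the domain of means}\label{S3}

From now on we assume, as \cite{BFH} does for its extension theorems, that $\V$
has a real analytic continuation to $(m_0,\infty)$. We continue
$u(m)=\V(m)/m$ and $h(m)=m+u(m)$ accordingly; at $m=0$ they are defined by
continuity if $\V(0)=0$. The first extension reaches up to
\[
\mathbf m_+=\inf\{m>m_0:h(m)=A\}.
\]
In the variable $z$ it consists of replacing $(B,\infty)$ by $(A,\infty)$.

\begin{theorem}[{\cite[Theorem 3.4]{BFH}}]\label{T2}
Suppose that $\V$ continues analytically to $(m_0,\infty)$. Then
$\mathbf m_+=K(A+)$, and for $m_0<m<\mathbf m_+$ the formula
\[
Q_m(dx)=\frac{\V(m)}{\V(m)+m(m-x)}\,\nu(dx)=\frac{u(m)}{h(m)-x}\,\nu(dx)
\]
(with the second form used at $m=0$) defines a probability measure with mean
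$m$. Moreover $G(h(m))=m/\V(m)$, and if $\nu$ has a finite mean $m_0$, then
$Q_m$ has variance $(m-m_0)\V(m)/m$.
\end{theorem}

\begin{proof}
Put $m^*=K(A+)\le A$. By Proposition \ref{P}(ii), $K$ has an analytic inverse
$K^{-1}:(m_0,m^*)\to(A,\infty)$. The analytic functions $\V(m)$ and
$m(K^{-1}(m)-m)$ agree on $(m_0,m_+)$, so $h=K^{-1}$ on all of $(m_0,m^*)$.
Thus $h>A$ on this interval, and $h(m^*)=A$ by continuity. (If $m^*=0$, the
finite limit of $h$ forces $\V(0)=0$.) Therefore $\mathbf m_+=m^*$.

For $m_0<m<m^*$, the equation $K(h(m))=m$ says that $G(h(m))=1/u(m)$. So
$Q_m=T_{h(m)}\nu$, and Proposition \ref{P}(i) and Remark \ref{R} give its mean
and variance.
\end{proof}

\section{The second extension}\label{S4}

Let $\mathbf M_+=\inf\{m>m_0:\V(m)/m<0\}$, and let
$\mathbf m_+<m<\mathbf M_+$. Then $u(m)\ge0$. This makes sense at $m=0$ too,
because the inequality $\V(t)/t\ge0$ on both sides of $0$ forces $\V(0)=0$. The
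second extension of \cite{BFH} is
\begin{equation}\label{Qbar}
\overline Q_m(dx)=\frac{u(m)}{h(m)-x}\,\nu(dx)
+\big(1-u(m)G(h(m))\big)\,\delta_{h(m)}(dx).
\end{equation}
If $u(m)=0$, we read this as $\delta_m$, which has the required mean and
variance. According to \cite[Theorem 4.1]{BFH}, formula \eqref{Qbar} always
defines a probability measure. In fact one more condition is needed.

\begin{theorem}\label{T3}
Suppose that $\V$ continues analytically to $(m_0,\infty)$, that
$\mathbf m_+<m<\mathbf M_+$, and that $u(m)>0$. Then \eqref{Qbar} defines a
probability measure if and only if $h(m)\ge A$. In that case $\overline Q_m$
has mean $m$, and if $\nu$ has a finite mean $m_0$, then $\overline Q_m$ has
variance $(m-m_0)\V(m)/m$.
\end{theorem}

\begin{proof}
Put $z=h(m)$, so that $u(m)=z-m$. If $z<A$, the density in \eqref{Qbar} is
negative on $(z,A]$, a set of positive $\nu$-measure.

Let $z\ge A$. For $t>z$ we have $K(t)<K(A+)=\mathbf m_+$, and hence
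\[
1/G(t)=t-K(t)>z-\mathbf m_+>u(m).
\]
Letting $t\downarrow z$, monotone convergence shows that $\nu(\{z\})=0$ and
$G(z)\le1/(z-\mathbf m_+)<1/u(m)$. Both terms of \eqref{Qbar} are therefore
positive, and their masses add up to $1$. Multiplication by $z-x$ removes the
atom:
\[
(z-x)\,\overline Q_m(dx)=(z-m)\,\nu(dx).
\]
Integrating this identity shows that the mean is $m$, and Remark \ref{R} gives
the variance.
\end{proof}

The condition $h(m)\ge A$ holds whenever $h(m)=h(m')$ for some
$m'\in(m_0,\mathbf m_+)$, which is the situation studied in the proof in
\cite{BFH}. It does not follow from the other hypotheses, even when $\V$ is a
polynomial. Our example is a Boolean shift of a Boolean stable law \cite{SW}.

\begin{example}
An analytic map $G$ from the upper to the lower half-plane with $iyG(iy)\to1$
as $y\to\infty$ is the Cauchy transform of a probability measure
\cite[Proposition 5.1]{BV}. With the principal cube root, this applies to
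\[
G(z)=\frac1{1+z+z^{1/3}}.
\]
This function is continuous on the closed upper half-plane. Its boundary values
are real on $[0,\infty)$ and have negative imaginary part on $(-\infty,0)$. By
Stieltjes inversion, the corresponding measure $\nu$ has support $(-\infty,0]$,
so $A=0$. From $K(z)=-1-z^{1/3}$ we obtain
\[
h(m)=-(m+1)^3,\qquad \V(m)=-m^2-m(m+1)^3,\qquad \mathbf m_+=-1.
\]
The function $u(m)=-m-(m+1)^3$ is decreasing and $u(-1/2)=3/8>0$, so
$\mathbf m_+<-1/2<\mathbf M_+$. However, $h(-1/2)=-1/8<A$. Thus \eqref{Qbar}
does not define a probability measure at $m=-1/2$.
\end{example}

\end{document}
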